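# Noise Helps: Optimal Metric Elicitation from Near-Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric elicitation recovers a user's performance metric from pairwise comparisons of classifiers. Existing procedures are built for one family of metrics at a time, and they treat the user's errors on close calls as a nuisance. We show that random errors of this kind make the general problem tractable. Suppose that the metric is a linear combination of $N$ arbitrary Lipschitz features of the classifier statistics, and that the user follows the Bradley–Terry model with temperature $\tau$. A single procedure then ranks all classifiers to accuracy $\epsilon$ with $\tilde O(N+N^2\tau^2/\epsilon^2)$ comparisons. It needs no monotonicity, concavity or conditioning, and the bound is minimax optimal up to logarithmic factors. For a user who never errs, no such guarantee is possible: cubic metrics need $\Omega(\epsilon^{-1/3})$ comparisons, and general features need $\tilde\Omega(N/\epsilon)$. The separation persists when no functional form is assumed. Concave metrics of $q\ge4$ statistics take $\tilde\Theta(\epsilon^{-q/2})$ slightly noisy comparisons, but $\tilde\Theta(\epsilon^{-(q+1)/2})$ noiseless ones.

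## Introduction

*Can every performance metric be elicited with about as many comparisons as it has unknowns?* Hiranandani's thesis [1] formulates Metric Elicitation (ME), in which a user, called the oracle, compares classifiers and a procedure recovers the metric behind her answers. The thesis obtains this query count for linear, group-fair and quadratic metrics. Each case has its own procedure and regularity conditions. It sketches the same count for polynomials [1, §6.6], and it closes by asking about general functional forms and other noise models [1, Ch. 9].

We find that these last two questions are linked. For an oracle that always answers correctly, the answer to the opening question is no, already for cubic polynomials. For an oracle that errs at random on sufficiently close calls, the answer is yes for every family that is linear in its unknowns. The goal is the same in both cases: to recover the order in which the oracle ranks classifiers.

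**Example.** A doctor prefers more sensitive classifiers, except in one narrow range where her metric dips. If she never errs, comparisons outside that range say nothing about where it is, and we must search for it exhaustively. If she errs on close calls, the frequency of her errors reveals the local slope of her metric. For a cubic metric, slopes measured elsewhere point to the dip.

This information is hard to collect in general. It is visible only on pairs that are nearly tied, and which pairs are nearly tied depends on the unknown metric.

**Contributions and organization.**

- We give one procedure for every $N$-dimensional family of metrics (Section 3). It uses $\tilde O(N+N^2\tau^2/\epsilon^2)$ queries, and its dependence on the range of the metric is polylogarithmic (Theorem 1).
- We prove a matching lower bound (Theorem 2), and we show that noiseless oracles require polynomially many queries in $1/\epsilon$ (Theorem 3).
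- We extend the method to unknown noise laws and to linear-fractional metrics. We also determine both query complexities for concave metrics of unknown form (Section 5).

| Family of metrics | Noiseless oracle | Noisy oracle | Temperature |
|---|---|---|---|
| Polynomials of degree $\ge3$ with $N$ coefficients | $\Omega(\epsilon^{-1/3})$ | $\tilde O(N)$ | $\epsilon/\sqrt N$ |
| $N$ features, worst case | $\tilde\Omega(N/\epsilon)$ | $\tilde\Theta(N)$ | $\epsilon/\sqrt N$ |
| Concave in $q\ge4$ statistics | $\tilde\Theta(\epsilon^{-(q+1)/2})$ | $\tilde\Theta(\epsilon^{-q/2})$ | $\epsilon$ |

The proofs are in the appendices.

**Notation.** The *gap* of a function $f$ on a pair is $\Delta f(x,y)=f(x)-f(y)$. We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_A=\sqrt{z^\top Az}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms of the parameters, including $\log(1/\tau)$.

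## 1 Background

A classifier is summarized by $q$ statistics, such as its confusion matrix or its group-wise predictive rates. Let $\mathcal K\subset\mathbb R^q$ be the set of feasible statistics, which we take to be known and compact. It is convex because classifiers may be randomized. All our queries lie in $\mathcal K$.

### 1.1 Performance Metrics

**Definition 1 (Feature Metric).** Let $\psi:\mathcal K\to\mathbb R^N$ be a known map and let $L\ge1$. Suppose that $s\mapsto\psi((1-s)x+sy)$ is $L$-Lipschitz on $[0,1]$ for all $x,y\in\mathcal K$. A *feature metric* is a utility
$$\phi(x)=\langle\theta,\psi(x)\rangle,\qquad \|\theta\|\le1,$$
where $\theta$ is unknown.

This covers the linear, group-fair, quadratic and polynomial metrics of [1]. It also covers splines and the last layer of a fixed neural network. A larger bound on $\|\theta\|$ can be absorbed into $L$.

### 1.2 Metric Elicitation: Problem Setup

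**Definition 2 (Oracle Query).** Given $x,y\in\mathcal K$, an oracle with *temperature* $\tau\in(0,1]$ answers $1$ with probability $1/(1+e^{-\Delta\phi(x,y)/\tau})$ and $0$ otherwise, independently across queries. This is the Bradley–Terry model. The *noiseless* oracle answers $\mathbf 1[\phi(x)>\phi(y)]$.

In general, different parameters can induce the same preferences, as $t$ and $t^3$ do. We therefore judge an elicited metric by its ranking.

**Definition 3 (Metric Elicitation).** A function $\hat\phi$ is *$\epsilon$-accurate* for $\phi$ if, for all $x,y\in\mathcal K$,
$$\phi(x)>\phi(y)+\epsilon\quad\Longrightarrow\quad\hat\phi(x)>\hat\phi(y).$$
The *query complexity* of a family is the smallest budget with which some adaptive randomized procedure returns an $\epsilon$-accurate function with probability at least $2/3$, for every metric in the family.

Maximizing an $\epsilon$-accurate $\hat\phi$ over any collection of feasible classifiers loses at most $\epsilon$ in the oracle's metric.

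## 2 Geometry of Near-Ties

Fix a scale $w>0$, and call $(x,y)$ a *near-tie* if $|\Delta\phi(x,y)|\le w$. Nearby classifiers are near-ties, but so are very different classifiers on the same level set. The following lemma lets us pass from the first kind to the second. In our application, $d$ measures uncertainty about the gap.

**Lemma 1.** *Let $\phi$ be a real function and $d$ a pseudometric on the vertices of a connected graph. Suppose that every edge is a near-tie with $d\le1$. If some near-tie has $d>1$, then some near-tie has $1<d\le2$.*

Thus we only need to query pairs whose gaps we can almost predict. Once none of those is an unresolved near-tie, every near-tie is resolved.

Next we measure small gaps. Regression can amplify bias by a factor of about $\sqrt N$, so the bias must be much smaller than the error.

**Definition 4 (Reading).** An *$(a,b,\kappa)$-reading* of a pair with gap $u$ is a number $m$, computed from fresh queries on that pair, such that
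$$\mathbb P(|m-u|>a)\le\kappa\qquad\text{and}\qquad|\mathbb E\tilde m-u|\le b,$$
where $\tilde m$ is $m$ clipped to $[u-a,u+a]$.

**Lemma 2.** *Let $0<b\le a\le\tau$ and $0<\kappa<1$. There is an estimator that uses $O\big((\tau/a)^2\log^2\frac{2\tau}{b\kappa}\big)$ queries and gives an $(a,b,\kappa)$-reading whenever $|u|\le\tau/2$.*

## 3 Metric Elicitation

Let $\epsilon,\delta\in(0,1)$, and let $C_0$ be a large absolute constant. Set
$$\Lambda=\Big\lceil C_0\log\frac{2NL}{\epsilon\delta\tau}\Big\rceil,\quad T=N\Lambda,\quad w=\min\Big\{\frac\tau8,\frac{\epsilon}{50\sqrt T}\Big\},\quad\gamma=\frac w\Lambda,\quad\eta=\frac\gamma7 .$$
All readings use $a=\eta/\sqrt{2\Lambda}$, $b=\eta/\sqrt{2T}$ and $\kappa=e^{-\Lambda}$. For a pair $\pi=(x,y)$, put $z_\pi=\psi(x)-\psi(y)$. The procedure has three parts.

**Regression on near-ties.** We fit $\hat\theta$ to readings by ridge regression, with Gram matrix $A$. The uncertainty of a pair is the pseudometric $d_A(x,y)=\|z_{(x,y)}\|_{A^{-1}}$. Following Lemma 1, we consider only pairs with $1<d_A\le2$.

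**A small skeleton.** A union bound over all of $\mathcal K$ could cost a factor of $N$. We therefore work on a finite set $\Gamma$ made of subdivided segments, and we enlarge it only when necessary.

**Decoupling the design from the noise.** If $\hat\theta$ selected the next pair, the design would depend on the regression noise. The usual confidence bounds would then cost another factor of $N$. Instead, the winner is decided by separate screening readings, and $\hat\theta$ only rules out pairs that cannot win. A random perturbation keeps the number of screenings small.

> **Algorithm 1: Near-Tie Elicitation**
>
> **Initialize:** a point $o\in\mathcal K$, $\Gamma=\{o\}$, $A=\eta^2I$, and $s=\hat\theta=0$.
>
> **Repeat** for at most $H=2T+\lceil L/w\rceil$ rounds:
>
> 1. The *candidates* are the pairs $\pi\in\Gamma^2$ with $1<d_A(\pi)\le2$. For each one, draw an independent $E_\pi\sim\mathrm{Exp}(1)$ and set $\hat S_\pi=|\langle\hat\theta,z_\pi\rangle|-\gamma E_\pi$.
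> 2. *Shortlist* the candidates with $\hat S_\pi\le\min\{2w,\min_{\pi'}\hat S_{\pi'}\}+2\gamma$.
> 3. For each shortlisted $\pi$, take a *screening reading* $r_\pi$. Let $S_\pi$ be $|r_\pi|-\gamma E_\pi$, clipped to $[\hat S_\pi-\gamma,\hat S_\pi+\gamma]$.
> 4. **Accept.** If some $S_\pi\le2w$, choose the $\pi$ with the smallest $S_\pi$ and take a fresh *regression reading* $m$ of it. Set $A\leftarrow A+z_\pi z_\pi^\top$, $s\leftarrow s+mz_\pi$ and $\hat\theta\leftarrow A^{-1}s$.
> 5. **Extend.** Otherwise, if some $x\in\mathcal K$ has $d_A(x,y)>1$ for all $y\in\Gamma$, choose one by a fixed rule that depends only on $(A,\Gamma)$. Divide the segment $[o,x]$ into $\lceil L/\eta\rceil$ equal pieces and add their endpoints to $\Gamma$.
> 6. **Stop** if neither step 4 nor step 5 applies.
>
> **Output:** $\hat\phi=\langle\hat\theta,\psi\rangle$.

## 4 Guarantees

**Theorem 1.** *For every feature metric and every $\tau\in(0,1]$, Algorithm 1 makes*
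$$O\big(N\Lambda^6+N^2\Lambda^7\tau^2/\epsilon^2\big)$$
*queries in expectation. With probability at least $1-\delta$,*
$$|\Delta\hat\phi(x,y)-\Delta\phi(x,y)|\le\tfrac12\big(|\Delta\phi(x,y)|+\epsilon\big)\qquad\text{for all }x,y\in\mathcal K.\tag{1}$$
*In particular, $\hat\phi$ is then $\epsilon$-accurate.*

By Markov's inequality, the query complexity is $\tilde O(N+N^2\tau^2/\epsilon^2)$. The bound involves no inscribed sphere, no lower bound on gradients and no condition on the shape of $\phi$. It is already tight for the diagonal linear metrics of [1, Ch. 4].

**Theorem 2.** *Consider $N\ge2$ perfectly separable classes, so that the vectors of per-class recalls form $\mathcal K=[0,1]^N$. For $\epsilon\le1/16$, weighted averages of the recalls have query complexity $\Omega(N+N^2\tau^2/\epsilon^2)$.*

So with a noisy oracle, nonlinear families are no harder in the worst case than linear ones, up to logarithmic factors. Without noise this fails.

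**Theorem 3.** *Suppose that the oracle is noiseless, $\mathcal K$ has more than one point, and $\epsilon$ is below an absolute constant. Let $t:\mathcal K\to[0,1]$ be affine and onto.*

*(a) Cubic polynomials in $t$ with coefficients in $[-3,3]$ have query complexity $\Omega(\epsilon^{-1/3})$.*

*(b) For every $N\ge2+\log_2(1/\epsilon)$, there is a family of feature metrics with $N$ features, $L=O(N^{3/2})$ and range at most $1$ whose query complexity is $\Omega\big(N/(\epsilon\log^2(1/\epsilon))\big)$.*

The noise model of [1, Def. 2.4] allows arbitrary answers when the gap is below a threshold $\epsilon_\Omega$. It includes the noiseless oracle, so Theorem 3 applies to it. The query count sketched for polynomials in [1, §6.6] therefore needs further assumptions in that model. By Theorem 1, it holds for all polynomials at temperature $\epsilon/\sqrt N$.

## 5 Extensions

### 5.1 Unknown Noise

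The oracle need not be exactly logistic, and its temperature need not be known.

**Corollary 1.** *Suppose that the answers are independent, and that a pair with gap $u\in[-\tau,\tau]$ receives the answer $1$ with an unknown probability within $|u/\tau|^3$ of $\frac12+\frac u{4\tau}$. Other pairs may have arbitrary probabilities. Then feature metrics have query complexity $\tilde O(N^{3/2}+N^2\tau^2/\epsilon^2)$.*

*If only an interval $[\tau_0,\tau_1]\subset(0,1]$ containing $\tau$ is known, this bound and the query complexity bound from Theorem 1 hold with $\tau_1$ in place of $\tau$, and with $\tau_0$ inside the logarithms.*

The hypothesis covers Gaussian perception errors. It also covers perception errors that are uniform on $[-2\tau,2\tau]$. The latter oracle satisfies the noise model of [1] with $\epsilon_\Omega=2\tau$.

### 5.2 Linear-Fractional Metrics

Lemma 1 does not use linearity. It therefore also handles ratios, including the ratios of rates and group discrepancies left for future work in [1, Ch. 5].

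**Proposition 1.** *Let $\psi$ be as in Definition 1, with $\|\psi\|\le L$, and let $\beta>0$. Consider the metrics $\langle\theta,\psi\rangle/\langle\omega,\psi\rangle$ with $\|\theta\|,\|\omega\|\le1$ and $\beta\le\langle\omega,\psi\rangle\le1$ on $\mathcal K$. Their query complexity is $\tilde O\big(N^4\beta^{-4}(1+\tau^2/\epsilon^2)\big)$.*

### 5.3 Metrics with No Functional Form

**Theorem 4.** *Fix $q\ge4$ and a set $\mathcal K\subset\mathbb R^q$ with nonempty interior. The family of all concave $1$-Lipschitz metrics on $\mathcal K$ has query complexity*

*(a) $\tilde\Theta(\epsilon^{-(q+1)/2})$ for the noiseless oracle;*

*(b) $\tilde\Theta(\epsilon^{-q/2})$ for an oracle with known temperature $0<\tau\le\epsilon$.*

*The constants and the powers of the logarithms may depend on $q$ and $\mathcal K$.*

The rate in (b) is the metric entropy of the family [2]. A noisy oracle thus supplies information at nearly the best possible rate, and a noiseless one is slower by a factor of about $\epsilon^{-1/2}$.

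## 6 Related Work

**Elicitation and active ranking.** The closest work is [1] and the papers it collects. Those procedures reduce each family to linear elicitation on a boundary curve or on a feasible sphere. Ge, Juba and Vorobeychik [3] actively learn linear utilities by choosing queries in feature space. Our queries must stay on the set $\psi(\mathcal K)$, which may be thin and curved. Jamieson and Nowak [4] show that ranking embedded objects is easy on average but can be hard in the worst case. Theorem 3(a) parallels the obstruction for polynomial threshold functions found by Ben-Eliezer et al. [5]. Their work and that of Kane et al. [6] overcome such obstructions by adding new kinds of queries. We keep the queries unchanged.

**Bradley–Terry feedback.** Bergström et al. [7] and Zhao and Jun [8] study active learning of preferences that are linear in features. A recurring difficulty in this model is the range of the utility in units of the temperature, here as large as $L/\tau$. The regret bound of Ben Yahmed et al. [9] has a lower-order term exponential in this range. Chen et al. [10] obtain polynomial dependence for policy optimization by repeatedly improving a comparator, which is related to our use of near-ties. These two works seek a best action and do not assume a connected domain. To our knowledge, Theorem 1 is the first guarantee for ranking a whole domain under arbitrary Lipschitz features with polylogarithmic dependence on the range.

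**Helpful noise.** In one-bit matrix completion, noise makes magnitudes identifiable [11]. Our target is an order, which noiseless comparisons already identify. The gain is in the number of queries.

**Borrowed tools.** Lemma 1 adapts the classical fact that indifference graphs are chordal [12]. Chayti et al. [13] also estimate gaps without bias from comparisons, and we claim no novelty for Lemma 2. The determinant argument is standard for linear bandits [14], and Proposition 1 follows the eluder argument of [15]. Growing a region of reliable predictions resembles safe exploration [16]. Auer [17] decouples a design from its noise by a different construction. Our exponential perturbation is that of Kalai and Vempala [18]. The upper bounds in Theorem 4 adapt Dudley's approximation of convex bodies [19].

## 7 Discussion, Limitations, and Future Work

Randomizing between classifiers connects the feasible set, and random errors make small gaps measurable. Together, these two facts replace the family-specific geometry of earlier ME procedures.

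Our results concern query complexity, and they have several limitations.

- Step 5 of Algorithm 1 is a nonconvex search. To rank a finite pool of classifiers, it suffices to search that pool, and the query bound does not depend on its size.
- The logarithmic factors are large and include $\log(1/\tau)$, so the bounds are not uniform as $\tau\to0$.
- We assume independent answers to repeated queries. This is more plausible for a population in an A/B test than for a single expert.

We do not know whether the powers of $N$ in Corollary 1 and Proposition 1 can be lowered.

## Appendix A: Proofs of Section 2

**Proof of Lemma 1.** Among near-ties with $d>1$, choose $(x,y)$ at the smallest graph distance $n$. Then $n\ge2$. Assume $\phi(x)\le\phi(y)$, and let $x=v_0,\dots,v_n=y$ be a shortest path.

The interval $J=[\phi(y)-w,\ \phi(x)+w]$ has length at least $w$. Since edges are near-ties, $\phi(v_1)\le\max J$ and $\phi(v_{n-1})\ge\min J$. Let $i$ be the first index in $\{1,\dots,n-1\}$ with $\phi(v_i)\ge\min J$. If $i=1$, then $\phi(v_i)\in J$. If $i>1$, then $\phi(v_i)<\min J+w\le\max J$, and again $\phi(v_i)\in J$.

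Hence $(x,v_i)$ and $(v_i,y)$ are near-ties at smaller graph distance. Both have $d\le1$ by minimality, so $d(x,y)\le2$. ∎

**Proof of Lemma 2.** Recode the answers as $\pm1$. Their mean is $\mu=\tanh(u/2\tau)$, so $|\mu|\le1/4$ and $u=2\tau\sum_{j\ge0}\mu^{2j+1}/(2j+1)$. Let $X_1,\dots,X_{2J-1}$ be the means of independent batches of $n$ answers, and put
$$m=2\tau\sum_{j=0}^{J-1}\frac{X_1\cdots X_{2j+1}}{2j+1}.$$
Choose $J=O(\log(2\tau/b))$ with $2\tau16^{-J}\le b/2$. By independence, $|\mathbb Em-u|\le b/2$.

Let $\rho=a/(6\tau)$, and suppose that $|X_i-\mu|\le\rho$ for all $i$. Then $|X_i|\le1/2$, and telescoping gives
$$|X_1\cdots X_{2j+1}-\mu^{2j+1}|\le(2j+1)4^{-j}\rho.$$
Therefore $|m-u|\le\frac83\tau\rho+b/2\le a$.

By Hoeffding's inequality, the supposition fails with probability at most $4Je^{-n\rho^2/2}$. This is at most $\min\{\kappa,b/(6\tau J)\}$ for some $n=O\big((\tau/a)^2\log\frac{2\tau}{b\kappa}\big)$. We always have $|m-\tilde m|\le|m-u|\le3\tau J$. Hence $|\mathbb E\tilde m-\mathbb Em|\le b/2$. ∎

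## Appendix B: Proofs of Section 4

### B.1 Proof of Theorem 1

Throughout the run, $|\Gamma|\le M:=1+H\lceil L/\eta\rceil$. The logarithms of $L/\eta$, $H$, $M$ and $1/\delta$ are all $O(\Lambda/C_0+\log\Lambda)$. For $C_0$ large enough, it follows that
$$\Lambda\ge4,\qquad1+\Lambda L^2/\eta^2<2^\Lambda,\qquad5HM^2e^{-\Lambda}\le\delta.\tag{2}$$

**Step 1: Every run has fewer than $T$ accepting rounds.** Accepting $\pi$ multiplies $\det A$ by $1+d_A(\pi)^2>2$. Also $\|z_\pi\|\le L$. After $T$ acceptances, the arithmetic–geometric mean inequality would give
$$2^T\eta^{2N}\le\det A\le(\eta^2+TL^2/N)^N.$$
Since $T=N\Lambda$, this contradicts (2).

**Step 2: The number of queries.** Condition on the history before a round. For a candidate $\pi$, let $\mu_\pi=\min\{2w,\min_{\pi'\ne\pi}\hat S_{\pi'}\}$, which is independent of $E_\pi$. Then $\pi$ is shortlisted exactly when $\hat S_\pi\le\mu_\pi+2\gamma$.

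Call $\pi$ a *clear winner* if $\hat S_\pi<\mu_\pi-\gamma$. For every real $c$, we have $\mathbb P(E_\pi\ge c-3)\le e^3\,\mathbb P(E_\pi>c)$. Therefore
$$\mathbb P(\pi\text{ is shortlisted})\le e^3\,\mathbb P(\pi\text{ is a clear winner}).$$
There is at most one clear winner. If there is one, it is shortlisted and has $S_\pi\le\hat S_\pi+\gamma\le2w$, so the round accepts some pair. Thus the expected length of the shortlist is at most $e^3$ times the probability that the round accepts.

Summing over rounds and using Step 1, the expected number of readings of both kinds is at most $(e^3+1)T$. By Lemma 2, each takes $O(\Lambda^5\tau^2/w^2)$ queries. Since $\tau^2/w^2\le64+2500\,T\tau^2/\epsilon^2$, the query bound follows.

**Step 3: An ideal run.** Assign an independent block of uniform random variables to every possible screening reading, indexed by round and pair, and to the regression reading of every round. Generate the oracle's answers by thresholding these variables. We define an *ideal run* from the same blocks and the same variables $E_\pi$. It differs from Algorithm 1 in two ways.

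- If a pair has gap $u$ with $|u|\le4w$, its readings are clipped to $[u-a,u+a]$. Lemma 2 applies to such pairs, since $4w\le\tau/2$. For any other pair, the reading is defined to be $u$.
- There is no shortlist. Every candidate is screened and gets the score $S^*_\pi=|r_\pi|-\gamma E_\pi$. The minimizer is accepted if its score is at most $2w$.

The decisions of the ideal run never use a regression reading. Conditional on all its decisions, the errors $\xi_i$ of its regression readings are therefore independent. They satisfy $|\xi_i|\le a$ and $|\mathbb E\xi_i|\le b$.

Fix a round and a pair in $\Gamma^2$ whose feature difference $z$ has $\|z\|_{A^{-1}}\le2$. Let $z_i$ be the feature differences accepted so far, and put $c_i=z^\top A^{-1}z_i$. Then
$$\langle\hat\theta-\theta,z\rangle=\sum_ic_i\xi_i-\eta^2z^\top A^{-1}\theta,\qquad\sum_ic_i^2\le4.$$
Since $A\succeq\eta^2I$, the last term has absolute value at most $2\eta$. Step 1 applies to the ideal run too, so the mean of $\sum c_i\xi_i$ has absolute value at most $2b\sqrt T\le2\eta$. By Hoeffding's inequality, this sum is more than $2\eta$ from its mean with probability at most $2e^{-\eta^2/(2a^2)}=2e^{-\Lambda}$.

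By a union bound and (2), the following hold throughout the ideal run with probability at least $1-\delta$:

- (G1) Every $E_\pi$ is at most $\Lambda$.
- (G2) Clipping changes no reading.
- (G3) At the start of every round, $|\langle\hat\theta-\theta,z_\pi\rangle|\le6\eta$ for all $\pi\in\Gamma^2$ with $d_A(\pi)\le2$.

We assume these three events from now on.

**Step 4: The two runs coincide.** Suppose that they agree before a round. By (G3), every candidate has $|S^*_\pi-\hat S_\pi|\le6\eta+a\le\gamma$. By (G1) and (G3), every shortlisted pair has
$$|\Delta\phi(\pi)|\le2w+2\gamma+\gamma\Lambda+6\eta\le4w.$$
By (G2), a shortlisted pair gets the same screening reading in both runs. Hence $S_\pi=S^*_\pi$ on the shortlist.

If all ideal scores exceed $2w$, neither run accepts, and both extend or stop in the same way. Otherwise, the ideal minimizer $\pi^*$ satisfies
$$\hat S_{\pi^*}\le S^*_{\pi^*}+\gamma\le\min\{2w,\min_\pi\hat S_\pi\}+2\gamma.$$
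So $\pi^*$ is shortlisted, and both runs accept it. By (G2), they get the same regression reading. By induction the runs coincide, and every accepted pair has gap at most $4w$ in absolute value.

**Step 5: The algorithm reaches its stopping rule.** Join consecutive points on each added segment. This makes $\Gamma$ a connected graph. Each edge has $\|z\|\le\eta$, and hence $|\Delta\phi|\le\eta$ and $d_A\le1$.

A candidate that is a near-tie has $S^*_\pi\le w+a\le2w$, which forces the round to accept. Lemma 1 now gives the following fact.

$(\ast)$ *In a round that does not accept, every near-tie in $\Gamma^2$ has $d_A\le1$.*

Suppose that a round extends $\Gamma$ to $x$, and that the next round does not accept. The matrix $A$ is unchanged. By $(\ast)$, the point $x$ forms no near-tie with a point of the old $\Gamma$. Consecutive values of $\phi$ on the old $\Gamma$ are at most $\eta$ apart. So $\phi(x)$ lies more than $w$ outside the interval they span, and $\max_\Gamma\phi-\min_\Gamma\phi$ grows by more than $w$. This quantity never exceeds $L$, so there are at most $L/w$ such extensions.

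At most $T-1$ rounds accept, and at most $T-1$ extensions are followed by an acceptance. Allowing for one extension in the last round, at most $2T-1+L/w<H$ rounds accept or extend. The algorithm therefore ends at step 6.

**Step 6: Accuracy.** Let $g=\hat\phi-\phi$ at the end. By $(\ast)$ and (G3), $|\Delta g|\le6\eta\le w/4$ on every near-tie in $\Gamma^2$.

Take $y,y'\in\Gamma$. Moving greedily through the sorted values of $\phi$ on $\Gamma$, we can join $y$ to $y'$ by near-ties, each of which except the last advances by at least $w-\eta\ge w/2$. This uses at most $2|\Delta\phi(y,y')|/w+1$ links. Hence
$$|\Delta g(y,y')|\le\tfrac12|\Delta\phi(y,y')|+w/4.$$

Put $R=w\sqrt T\le\epsilon/50$. Accepted gaps are at most $4w$ in absolute value, so $\|\theta\|_A\le4R$. Let $Z$ have rows $z_i^\top$, and let $\mathbf m$ be the vector of regression readings. Since $ZA^{-1}Z^\top\preceq I$,
$$\|\hat\theta\|_A^2=\mathbf m^\top ZA^{-1}Z^\top\mathbf m\le\|\mathbf m\|^2\le(5R)^2.$$

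By the stopping rule, every $x\in\mathcal K$ has some $y\in\Gamma$ with $d_A(x,y)\le1$. The Cauchy–Schwarz inequality gives $|\Delta\phi(x,y)|\le4R$ and $|\Delta g(x,y)|\le9R$. Applying this to two points $x,x'\in\mathcal K$,
$$|\Delta g(x,x')|\le18R+\tfrac12\big(|\Delta\phi(x,x')|+8R\big)+\tfrac w4\le\tfrac12|\Delta\phi(x,x')|+23R.$$
This proves (1). ∎

### B.2 Proof of Theorem 2

By ignoring one class if necessary, assume $N=2n$. Put $\alpha=8\epsilon/n\le1/N$. For $v\in\{\pm1\}^n$, let
$$\phi_v(x)=\sum_{j=1}^n\Big[\big(\tfrac1N+\alpha v_j\big)x_{2j-1}+\big(\tfrac1N-\alpha v_j\big)x_{2j}\Big].$$

Suppose that $v$ and $v'$ differ in $h$ places. Set $z_{2j-1}=-z_{2j}=v_j$ in those places, and set the other coordinates of $z$ to zero. Then $z$ is a difference of two points of $\mathcal K$. On that pair, $\phi_v$ has gap $2\alpha h$ and $\phi_{v'}$ has gap $-2\alpha h$. So one output can be $\epsilon$-accurate for both only if $h\le n/16$.

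Let $v$ be uniform, and consider a successful procedure with budget $Q$. For each random seed, it has at most $2^Q$ outputs. Each is accurate for at most $\sum_{i\le n/16}\binom ni\le2^{0.34n}$ vectors $v$. Thus $2^{Q-0.66n}\ge2/3$, which gives $Q=\Omega(N)$.

Now estimate $v$ by any vector for which the output is accurate, or arbitrarily if there is none. The expected Hamming error is at most $n/16+n/3<2n/5$. By Assouad's lemma [20], this error is at least $\frac n2(1-\bar d)$. Here $\bar d$ is the average total variation distance between the transcript laws for vectors that differ in one place. Hence $\bar d\ge1/5$. By Pinsker's inequality, some such pair of laws has Kullback–Leibler divergence at least $2/25$.

Flipping one sign changes any gap by at most $4\alpha$. Bernoulli laws with logits $\ell$ and $\ell'$ have divergence at most $(\ell-\ell')^2/8$. The chain rule gives $2Q\alpha^2/\tau^2\ge2/25$, so $Q=\Omega(N^2\tau^2/\epsilon^2)$. ∎

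### B.3 Proof of Theorem 3

**Lemma 3.** *Let $\phi_0,\dots,\phi_n$ be functions on $\mathcal K$, and let $U_1,\dots,U_n\subset\mathcal K$ be disjoint. Suppose that the noiseless oracles for $\phi_i$ and $\phi_0$ agree on all pairs of points outside $U_i$. Suppose also that no function is $\epsilon$-accurate for more than $n/3$ of $\phi_1,\dots,\phi_n$. Then this family has noiseless query complexity at least $n/6$.*

*Proof.* Fix the seed of a procedure with budget $Q$, and run it on $\phi_0$. Its queries meet at most $2Q$ of the sets $U_i$. For every other $i$, the run on $\phi_i$ has the same output. For uniform $i$, the success probability is therefore at most $2Q/n+1/3$. ∎

In both parts of the theorem, we take $\phi_0=t$.

**(a)** Let $h=\epsilon^{1/3}$. Choose $n=\lfloor1/(5h)\rfloor$ disjoint intervals $[c_i-2h,c_i+2h]\subset[0,1]$, and let $U_i$ be their preimages under $t$. Put
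$$\phi_i=(t-c_i)^3-3h^2(t-c_i).$$
Outside its interval, $\phi_i$ has derivative at least $9h^2$. It is below $-2h^3$ on the left and above $2h^3$ on the right. So it orders the points outside $U_i$ as $t$ does.

From $c_i-h$ to $c_i+h$, the function $\phi_i$ falls by $4\epsilon$, while every other $\phi_j$ rises by at least $18\epsilon$. No function is accurate for two of these metrics, and Lemma 3 applies.

**(b)** Let $r$ be the largest integer with $4r2^r<1/\epsilon$, and put $B=\lfloor(N-1)/(r+1)\rfloor\ge1$. Divide $[0,1]$ into $B$ equal blocks. Divide each block into $2^r$ equal half-open cells, labeled by $\{\pm1\}^r$.

The first feature is $t$. Each block contributes $r+1$ further features. They are the antiderivatives of its indicator function and of its indicator times each coordinate of the label. Any remaining features are zero.

In each block, choose $\lfloor2^r/3\rfloor$ disjoint triples of consecutive cells. For the $i$-th triple, let $U_i$ be its preimage under $t$. Let $h_i$ vanish outside its block. Inside the block, let $h_i=2D-1$, where $D$ is the Hamming distance from the current label to the label of the triple's middle cell. Define
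$$\phi_i=\frac1{4r}\Big(t+2B\int_0^th_i\Big).$$
This is a combination of the features with coefficient norm $O(N)$. The feature map is $O(\sqrt N)$-Lipschitz, so rescaling it gives $L=O(N^{3/2})$. The range of $\phi_i$ is at most $(1+2(2r-1))/(4r)\le1$.

The slope of $4r\phi_i$ is $1-2B$ on the middle cell, at least $1+2B$ on the other cells of the block, and $1$ elsewhere. Its net change across the triple is positive. So $\phi_i$ orders the points outside $U_i$ as $t$ does.

Across the middle cell, $\phi_i$ falls by at least $1/(4r2^r)>\epsilon$, while every other metric from the same block rises by more than $\epsilon$. An output is therefore accurate for at most one metric per block. For small $\epsilon$, Lemma 3 applies with
$$n=B\lfloor2^r/3\rfloor=\Omega\big(N/(\epsilon\log^2(1/\epsilon))\big).\qquad∎$$

## Appendix C: Proofs of Section 5

### C.1 Proof of Corollary 1

Decrease $w$, if necessary, so that also $w\le\tau/(72\Lambda^{1/2}T^{1/4})$, and define the other parameters from this $w$. The inequalities (2) still hold for large $C_0$. The proof of Theorem 1 uses the oracle only through readings of pairs with gap $|u|\le4w$, so it suffices to supply those.

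Let $m=4\tau(\bar Y-\frac12)$, where $\bar Y$ is the mean of $n$ answers. Then $|\mathbb Em-u|\le256w^3/\tau^2\le b/2$. For some $n=\tilde O(\tau^2/a^2)$, Hoeffding's inequality gives $\mathbb P(|m-u|>a)\le\min\{\kappa,b/(6\tau)\}$. Since $|m-\tilde m|\le3\tau$, this is an $(a,b,\kappa)$-reading. The total number of queries is
$$\tilde O(N\tau^2/w^2)=\tilde O(N^{3/2}+N^2\tau^2/\epsilon^2).$$

If $\tau\in[\tau_0,\tau_1]$ is unknown, regard the oracle as having metric $(\tau_0/\tau)\phi$ and temperature $\tau_0$. Elicit that metric to accuracy $\epsilon\tau_0/\tau_1$. The result is $\epsilon$-accurate for $\phi$. ∎

### C.2 Proof of Proposition 1

In this proof, let $w=\min\{\epsilon,\tau/3\}$, $T=\lceil C_0N^2\log(2NL/(\beta w))\rceil$ and $\eta=\beta^2w/(16\sqrt T)$. Maintain a set $V$ of metrics, initially the whole family, and the pseudometric
$$d(x,y)=\frac4w\sup_{f,g\in V}|\Delta f(x,y)-\Delta g(x,y)|.$$

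For at most $T$ rounds, look for a pair with $1<d\le2$ and with $|\Delta f|\le w$ for some $f\in V$. If there is none, stop and return any $\hat\phi\in V$. Otherwise, take an $(\eta,\eta,1/(3T))$-reading of the pair, and delete the metrics whose gap differs from the reading by more than $\eta$.

While $\phi\in V$, each pair read has $|\Delta\phi|\le3w/2\le\tau/2$. So with probability at least $2/3$, all readings are within $\eta$ and $\phi$ is never deleted. Assume this event.

*Accuracy.* The family is uniformly Lipschitz along segments. At stopping, apply Lemma 1 to a sufficiently fine subdivision of the segment between any nearly tied points. It shows that every near-tie has $d\le1$, so $\hat\phi$ errs by at most $w/4$ on its gap. If $\Delta\phi(x,y)>\epsilon\ge w$, continuity gives a chain of at most $2\Delta\phi(x,y)/w$ near-ties from $x$ to $y$. Therefore $\Delta\hat\phi(x,y)\ge\Delta\phi(x,y)/2>0$.

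*Termination.* Let $(x_i,y_i)$ be the $i$-th pair read, and let $u_i$ be its true gap. For $f=\langle\theta,\psi\rangle/\langle\omega,\psi\rangle$,
$$\langle\omega,\psi(x_i)\rangle\langle\omega,\psi(y_i)\rangle\big(\Delta f(x_i,y_i)-u_i\big)=\langle\Theta_f,\zeta_i\rangle,$$
where $\Theta_f=(\theta\otimes\omega,\ \omega\otimes\omega)$ and
$$\zeta_i=\big(\psi(x_i)\otimes\psi(y_i)-\psi(y_i)\otimes\psi(x_i),\ -u_i\,\psi(x_i)\otimes\psi(y_i)\big).$$
These vectors lie in $\mathbb R^{2N^2}$, with $\|\Theta_f\|^2\le2$ and $\|\zeta_i\|\le3L^2$.

Let $G_i=\eta^2I+\sum_{j<i}\zeta_j\zeta_j^\top$. Since $d(x_i,y_i)>1$, some surviving $f$ errs by more than $w/8$ on pair $i$. The same $f$ errs by at most $2\eta$ on each earlier pair. Thus $|\langle\Theta_f,\zeta_i\rangle|>\beta^2w/8$ and $\|\Theta_f\|_{G_i}\le2\eta\sqrt i$. It follows that $\|\zeta_i\|_{G_i^{-1}}>1$.

If $T$ pairs were read, the determinant argument of Step 1 would give $2^T\le(1+9TL^4/\eta^2)^{2N^2}$. This is false for large $C_0$. The procedure therefore stops, after $\tilde O(T\tau^2/\eta^2)$ queries. ∎

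### C.3 Proof of Theorem 4

We work with the convex cost $f=-\phi$. Translating and rescaling changes $\epsilon$ only by a constant factor. So we may assume that $\mathcal K$ contains the unit ball for the lower bounds, and that it lies inside the unit ball for the upper bounds.

**Lower bound in (a).** Let $h=20\epsilon$. For $r\in[\frac12,\frac34]$ and a unit vector $v$, put $g_r(s)=r+2(s-r)+|s-r|$ and
$$f_{r,v}(x)=\tfrac13\max\big\{g_r(\|x\|),\ r+2(\langle v,x\rangle-r)+h\big\}.$$
The function $g_r$ is convex with slopes $1$ and $3$, so $f_{r,v}$ is convex and $1$-Lipschitz. It is a strictly increasing function of $\|x\|$ outside
$$U_{r,v}=\big\{x:\ \big|\|x\|-r\big|+2(\|x\|-\langle v,x\rangle)<h\big\}.$$
For small $h$, points of this set satisfy $|\|x\|-r|<h$ and $\big\|x/\|x\|-v\big\|<2\sqrt h$. Take radii spaced $2h$ apart and directions separated by $4\sqrt h$. This gives $\Omega(h^{-(q+1)/2})$ disjoint sets.

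Let $x=rv$ and $y=-(r+h/6)v$. Then $\Delta f_{r,v}(x,y)=h/6>\epsilon$. Every other chosen function has gap at most $-h/18<-\epsilon$ on this pair, because $x$ lies outside its exceptional set. Lemma 3 applies with $\phi_0=-\|x\|$.

**Lower bound in (b).** For small $h$, choose $n=\Omega(h^{-q/2})$ points $c_i$, separated by $2\sqrt h$, with norm at most $3/4$ and first coordinate at least $1/4$. For $v\in\{0,1\}^n$, let
$$f_v(x)=\|x\|^2+\sum_iv_i\,(h-\|x-c_i\|^2)_+.$$
This is a maximum of $\|x\|^2$ and affine functions. It is convex and $O(1)$-Lipschitz on $\mathcal K$.

Let $y_i$ be the point on the negative first axis with $\|y_i\|^2=\|c_i\|^2+h/2$. Then $\Delta f_v(c_i,y_i)=(v_i-\frac12)h$. Normalize the Lipschitz constant, and let $h$ be a large constant times $\epsilon$. An accurate output then determines $v$. Since each answer is one bit, at least $n-1$ queries are needed.

**A search routine.** Suppose that we can compare values of a continuous convex function with range $O(1)$ on a compact convex subset of $\mathbb R^q$, correctly whenever they differ by more than $\nu$. Then $O(\log^q(1/\nu))$ comparisons find a point within $O(\nu\log^q(1/\nu))$ of the minimum value.

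To see this on an interval, compare the two trisection points and discard the outer third next to the one reported worse. By convexity, this raises the remaining minimum by at most $\nu$. After $O(\log(1/\nu))$ steps, return the endpoint nearer to the center of the original interval. By convexity and the bound on the range, this last choice costs $O(\nu)$. In higher dimensions, apply this search to the minimum over slices, which is convex, and handle each slice recursively.

**Upper bound in (a).** Let $\mathcal Z$ be a $\sqrt\epsilon$-net of the sphere of radius $3$, of size $O(\epsilon^{-(q-1)/2})$. For each $z\in\mathcal Z$ and each multiple $r\le5$ of $\epsilon$, find an $\epsilon$-minimizer $x_{z,r}$ of $f$ on $\{x\in\mathcal K:\|x-z\|\le r\}$, if that set is nonempty. Sort all these points. This takes $\tilde O(\epsilon^{-(q+1)/2})$ queries.

For $x\in\mathcal K$, let $r(z)$ be $\|x-z\|$ rounded up to a multiple of $\epsilon$. Let $x^*$ be the worst of the points $x_{z,r(z)}$, and give $x$ the rank of $x^*$. Since $x$ is feasible in each of these minimizations, $f(x^*)\le f(x)+\epsilon$.

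For the reverse bound, let $S=\{y\in\mathcal K:f(y)\le f(x^*)\}$. Every $z\in\mathcal Z$ has $\operatorname{dist}(z,S)\le\|z-x\|+\epsilon$. Suppose $x\notin S$. Let $p$ be its projection onto $S$, and put $D=\|x-p\|$ and $v=(x-p)/D$. The ray from $x$ in direction $v$ meets the sphere at distance at least $2$ from $x$. Choose $z\in\mathcal Z$ within $\sqrt\epsilon$ of that point. Then
$$\operatorname{dist}(z,S)\ge\langle z-x,v\rangle+D,\qquad\|z-x\|\le\langle z-x,v\rangle+\epsilon.$$
Thus $D\le2\epsilon$, and so $f(x)\le f(x^*)+2\epsilon$. The ranking is $3\epsilon$-accurate, and we rescale $\epsilon$.

**Upper bound in (b).** Put $\nu=\epsilon/\log^{q+1}(1/\epsilon)$. Since $\tau\le\epsilon$, a majority vote of $\tilde O(1)$ answers resolves any gap above $\epsilon/\mathrm{polylog}(1/\epsilon)$. We take all failure probabilities small enough for a union bound.

First find a $\nu$-minimizer of $f$ by the search routine. Next, $\mathcal K$ contains a polytope within Hausdorff distance $\nu/2$ that has $O(\nu^{-(q-1)/2})$ vertices [21]. A convex function attains its maximum over a polytope at a vertex. A knockout tournament among the vertices has logarithmic depth, so it finds a $\nu$-maximizer of $f$.

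Divide the segment from the minimizer to the maximizer into $n=\lceil4/\min\{\tau,\nu\}\rceil$ equal pieces, with endpoints $y_0,\dots,y_n$. Each piece has gap at most $\min\{\tau,\nu\}/2$ in absolute value.

Draw $I$ uniformly from $\{1,\dots,n\}$, and take a reading $m$ of $\Delta f(y_I,y_{I-1})$ with $a=\tau$ and $b=\nu/n$. The variable $n\tilde m\,\mathbf 1[I\le j]$ has absolute value at most $2n\tau=\tilde O(1)$. Its mean is within $\nu$ of $f(y_j)-f(y_0)$. With high probability, $m=\tilde m$ in every draw. So averaging $\tilde O(\epsilon^{-2})$ draws estimates all these differences within $2\nu$.

Now take any $x\in\mathcal K$. Starting from $(i,j)=(0,n)$, bisect while maintaining $f(y_i)\le f(x)+\nu$ and $f(y_j)\ge f(x)-\nu$. When $j=i+1$, we have $|f(x)-f(y_i)|\le2\nu$. We can therefore evaluate $f(x)-f(y_0)$ within $4\nu$ using $\tilde O(1)$ queries. Shift $f$ so that $f(y_0)=0$.

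Let $\mathcal Z$ be a $\sqrt\epsilon$-net of the ball of radius $2$, of size $O(\epsilon^{-q/2})$. For each $z\in\mathcal Z$, the search routine and these evaluations give an estimate $\hat F(z)$, within $O(\epsilon)$, of
$$F(z)=\min_{y\in\mathcal K}\big[f(y)+\tfrac12\|y-z\|^2\big].$$
Set $\hat f(x)=\max_{z\in\mathcal Z}\big[\hat F(z)-\frac12\|x-z\|^2\big]$.

Let $v$ be a subgradient of $f$ at $x$ with $\|v\|\le1$. Taking $y=x$ for one inequality, and using $f(y)\ge f(x)+\langle v,y-x\rangle$ for the other, we get
$$f(x)-\tfrac12\|z-x-v\|^2\ \le\ F(z)-\tfrac12\|x-z\|^2\ \le\ f(x).$$
Some $z\in\mathcal Z$ lies within $\sqrt\epsilon$ of $x+v$. Hence $|\hat f-f|=O(\epsilon)$ on $\mathcal K$, and $-\hat f$ is $O(\epsilon)$-accurate. The total number of queries is $\tilde O(\epsilon^{-2}+\epsilon^{-q/2})$, which is $\tilde O(\epsilon^{-q/2})$ for $q\ge4$. ∎
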